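\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A sharp threshold for the survival of cooperation on lattices with coevolving opinions and actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coevolutionary public goods model of Davidson, Zino, Cao and Ye without prejudice, universal cooperation is an equilibrium when the net cost $c$ of cooperating is below a value $\bar c$ that does not depend on the network. We identify a second threshold $\kappa\bar c$, where the \emph{echo} $\kappa$ is the share of a player's own action that returns to them through their neighbours' opinions. On any undirected network where every player satisfies $c<\kappa\bar c$, we bound the number of players who ever choose to defect linearly in the initial loss of support. The rule is exact on large lattices of any dimension with symmetric finite-range weights, identical players, and i.i.d.\ initial opinions whose support contains both extremes. With probability tending to one, cooperators and defectors coexist forever if $c<\kappa\bar c$, and everyone ends up defecting if $c\ge\kappa\bar c$. For identical players and even $k$, we also find in closed form the critical cost below which all equally weighted graphs of maximum degree $k$ withstand a small density of defectors. Up to an additive error below $2$ in $k$, this condition reads $b/c>k$, with $b$ explicit.
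\end{abstract}

\section{Introduction}\label{sec:intro}

No large community is free of dissent. Some of its members will doubt that contributing to a common cause is worthwhile, and they will pass their doubts on. An explanation of cooperation in a social dilemma must therefore do more than exhibit a cooperative equilibrium. It must say when cooperation survives the presence of defectors, and how this depends on who talks to whom.

Davidson, Zino, Cao and Ye~\cite{source} proposed that cooperation can be sustained by the coevolution of actions and opinions. Following the framework of~\cite{aghbolagh}, they coupled a Public Goods Game (PGG) to opinion dynamics through a preference for acting in line with one's opinion. For players without prejudice, they showed that all-cooperation is an equilibrium if the net cost $c$ of cooperating is below an explicit value $\bar c$. The network does not enter this condition. They asked for regions of attraction and for conditions under which cooperators and defectors coexist. Their subsequent paper~\cite{sequel} gives regions of attraction in which \emph{all} initial opinions lie on one side of a threshold, derives conditions for coexistence, and explores persistence by simulation. Related work treats committed minorities in the coordination version of the model~\cite{raineri} and groups that keep their action regardless of the other players~\cite{munif}. To our knowledge, the cost at which cooperation dies out in a large population with scattered defectors has not been determined.

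More is known when players react directly to their neighbours' actions. On undirected networks of bounded degree, Morris~\cite{morris} proved that an action cannot spread indefinitely from a finite group if adopting it requires a share of one's neighbours larger than one half. On lattices, the theory of bootstrap percolation shows that half of the neighbours is enough when the seeds are random and have any positive density~\cite{schonmann,gravner}. See~\cite{lee} for coordination games, \cite{bbms} for general finite-range rules on $\mathbb Z^d$, and~\cite{bpp} for other Cayley graphs. In the model of~\cite{source}, every positive cost puts the threshold for defection below one half. This analogy suggests that cooperation should never survive on a large lattice.

We show that it can survive. A player's action moves their opinion, which moves the opinions of their neighbours, so part of what the player hears is an echo of their own behaviour. The size $\kappa$ of this echo is a discounted return probability of the random walk on the network. It protects a cooperator for as long as they cooperate.

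We prove three results, all for players without prejudice. First, on any undirected network, with heterogeneous players and any order of revisions, defection is contained if every player satisfies $c<\kappa\bar c$. Second, this rule is exact for identical players on large lattices with symmetric finite-range weights. For i.i.d.\ initial opinions whose support contains $0$ and $1$, there is permanent coexistence if $c<\kappa\bar c$ and complete collapse if $c\ge\kappa\bar c$, with probability tending to one. Third, for identical players and even $k$, we compute the worst-case critical cost over all equally weighted graphs of maximum degree $k$. The answer has nearly the form of the rule $b/c>k$ of Ohtsuki et al.~\cite{ohtsuki}, although the mechanism and the meaning of $b$ are different. Section~\ref{sec:model} recalls the model and defines the echo, Section~\ref{sec:results} establishes the three results, and Section~\ref{sec:conclusion} discusses what remains open. The percolation estimate behind the collapse is proved in the Appendix.

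\section{The Model}\label{sec:model}

\subsection{Preliminaries}

Inequalities between vectors are entrywise. We write $\vect 1_S$ for the indicator vector of a set $S$, and $M(i,S)=\sum_{j\in S}M_{ij}$ for a matrix $\mat M$. A network on $\mathcal V=\{1,\dots,n\}$ is given by a row-stochastic matrix $\mat W=(w_{ij})$. We call it \emph{undirected} if there are numbers $d_i>0$ with $d_iw_{ij}=d_jw_{ji}$. This includes symmetric matrices, for which $d_i=1$. It also includes \emph{equally weighted graphs}, meaning simple graphs without isolated nodes in which $d_i$ is the degree of $i$ and $w_{ij}=1/d_i$ for each neighbour $j$.

\subsection{Coevolutionary Model}

Player $i$ has an action $x_i\in\{0,1\}$, where $1$ means cooperation, and an opinion $y_i\in[0,1]$ measuring their support for cooperation. Their payoff is
\begin{equation*}
\alpha_i\Big(\frac rn\sum_jx_j-x_i\Big)-\frac{\beta_i}2\sum_jw_{ij}(y_i-y_j)^2-\frac{\lambda_i}2(x_i-y_i)^2,
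\end{equation*}
where $1<r<n$ and the weights $\alpha_i,\beta_i,\lambda_i\in(0,1)$ sum to one. This is the game of~\cite{source} with zero prejudice, which is the case analysed there. Define
\begin{align*}
c_i&=\alpha_i\Big(1-\frac rn\Big), & \bar c_i&=\frac{\beta_i\lambda_i}{2(\beta_i+\lambda_i)},\\
\phi_i&=\frac{\beta_i}{\beta_i+\lambda_i}, & q_i&=\frac12\Big(1-\frac{c_i}{\bar c_i}\Big).
\end{align*}
Thus $c_i>0$ is the net cost of cooperating, and $q_i<1/2$. Let $\vect v=\vect 1-\vect y$ denote the support for defection.

At time $t=0,1,\dots$, the players in a set $\mathcal R(t)$ revise and the others keep their state. Under the best-response rule of~\cite{source}, with ties resolved in favour of defection, a revising player sets
\begin{align}
x_i(t+1)&=\begin{cases}0&\text{if }(\mat W\vect v(t))_i\ge q_i,\\ 1&\text{otherwise,}\end{cases}\label{eq:x}\\
y_i(t+1)&=\phi_i(\mat W\vect y(t))_i+(1-\phi_i)x_i(t+1).\label{eq:y}
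\end{align}
Equation~\eqref{eq:y} also holds with $\vect v$ and $1-x_i$ in place of $\vect y$ and $x_i$. The new state is a non-decreasing function of $\vect y(t)$. The all-cooperation consensus $(\vect 1,\vect 1)$ is an equilibrium of these dynamics exactly when $c_i<\bar c_i$ for all $i$.

The following assumptions are in force only where stated.

\begin{assumption}[Revision sequence]\label{a:rev}
For some $T<\infty$, each player revises at least once in any $T$ consecutive timesteps.
\end{assumption}

\begin{assumption}[Identical players]\label{a:hom}
All players have the same weights $\alpha,\beta,\lambda$. These weights and the ratio $r/n$ do not vary with $n$. We then write $c,\bar c,\phi,q$ without subscripts.
\end{assumption}

\subsection{The Echo}

Let $\mat\Phi=\operatorname{diag}(\phi_i)$, and define the row-stochastic matrices
\begin{equation*}
\mat G=(\mat I-\mat\Phi\mat W)^{-1}(\mat I-\mat\Phi),\qquad \mat K=\mat W\mat G .
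\end{equation*}
They satisfy
\begin{equation}\label{eq:G}
\mat G=\mat\Phi\mat W\mat G+\mat I-\mat\Phi .
\end{equation}
If the actions are held at $\vect x$, the stationary opinions are $\mat G\vect x$, and the average opinion heard by player $i$ is $(\mat K\vect x)_i$.

\begin{definition}[Echo]
The echo of player $i$ is $\kappa_i=K_{ii}$.
\end{definition}

For identical players,
\begin{equation}\label{eq:K}
\mat K=(1-\phi)\sum\nolimits_{t\ge1}\phi^{t-1}\mat W^t ,
\end{equation}
and the terms with $t>l$ contribute $\phi^l$ to each row sum. The echo is positive on every undirected network, even without self-loops.

\subsection{Lattice Networks}\label{sec:lattice}

Our main examples are the lattices $\mathbb Z^d$. The result on bounded degrees also needs their non-commutative analogues, so we define them together.

\begin{definition}[Lattice network]\label{d:lattice}
Let $\Gamma$ be a non-trivial group of $m\times m$ upper triangular integer matrices with unit diagonal, with identity $e$. Let $w$ be a probability distribution on $\Gamma$ with $w(h)=w(h^{-1})$, whose support is finite and generates $\Gamma$. The infinite lattice network has players $\Gamma$ and $(\mat W\vect y)_i=\sum_hw(h)y_{ih}$. The finite lattice network $\Gamma_L$ is obtained by reducing all matrix entries modulo $L$.
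\end{definition}

The matrices whose off-diagonal entries vanish outside the last column form $\mathbb Z^d$, with $d=m-1$, and then $\Gamma_L$ is the torus of side $L$. Rings, square and triangular grids, and all other symmetric finite neighbourhoods are therefore covered. In general $n=|\Gamma_L|\le L^{m^2}$, and $n\to\infty$ with $L$.

On the infinite network with identical players, $\mat G$ and $\mat K$ are defined by their power series. We have $K_{ij}=K(i^{-1}j)$ for a function satisfying $K(h)=K(h^{-1})$, and all players have the same echo $\kappa=K(e)$. Any trajectory on $\Gamma_L$ lifts to a periodic trajectory on $\Gamma$, in which all copies of a player revise together.

Let $\mathfrak g$ be the Lie algebra of strictly upper triangular real $m\times m$ matrices, with the Frobenius norm. For $h\in\Gamma$ put $|h|=|\log h|$, so that $|h^j|=|j|\,|h|$ for integers $j$. Let $\Gamma(t)=\{h\in\Gamma:|h|\le t\}$. There is a constant $C_0\ge1$ such that, for all $t\ge2$:
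\begin{itemize}
\item[(F1)] a product of at most $t$ elements of $\Gamma(t)$ lies in $\Gamma(t^{C_0})$;
\item[(F2)] $\Gamma(t)$ has at most $t^{C_0}$ elements, and their entries have modulus at most $t^{C_0}$;
\item[(F3)] logarithms of elements of $\Gamma$, and their iterated Lie brackets, have entries in $(m!)^{-m}\mathbb Z$.
\end{itemize}
These facts hold because a product of $m$ elements of $\mathfrak g$ vanishes. The series for $\exp$ and $\log$ therefore stop before degree $m$, and a product $\prod_{a\le t}(I+M_a)$ with $M_a\in\mathfrak g$ expands into $O(t^{m-1})$ non-zero terms of degree below $m$.

\section{Main Results}\label{sec:results}

We first show that the echo limits the spread of defection. We then show that the limit is exact on lattices, and finally minimise it over graphs of bounded degree.

\subsection{Containment of Defection}

\begin{theorem}\label{th:contain}
Consider any undirected network, initial state and revision sequence. Let $\mathcal D$ be the set of players who choose defection at one or more of their revisions. Then
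\begin{equation}\label{eq:contain}
\sum_{i\in\mathcal D}d_i(1-\phi_i)\Big(\kappa_i-\frac{c_i}{\bar c_i}\Big)\le2\sum_{i\in\mathcal V}d_i\big(1-y_i(0)\big).
\end{equation}
\end{theorem}

If $c_i<\kappa_i\bar c_i$ for all $i$, every term on the left is positive, so $|\mathcal D|$ is bounded linearly in the initial loss of support. Assumption~\ref{a:rev} is not needed, and the initial dissenters may be committed players who never revise. The proof applies the pair-counting argument of~\cite{morris} to $\mat K$, whose diagonal supplies the gain.

\begin{proof}
Let $\mat H=\sum_{t\ge0}\mat W(\mat\Phi\mat W)^t$ and $\mu_i=d_i(1-\phi_i)$. Since the network is undirected, $d_iH_{ij}=d_jH_{ji}$. As $\mat K=\mat H(\mat I-\mat\Phi)$, it follows that
\begin{equation}\label{eq:rev}
\mu_iK_{ij}=\mu_jK_{ji},\qquad \sum_i\mu_iH_{ij}=d_j\sum_iK_{ji}=d_j .
\end{equation}
Let $\mathcal D_t$ be the set of players who chose defection at a revision before time $t$, and put
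\begin{equation*}
\bar{\vect v}(t)=(\mat I-\mat\Phi\mat W)^{-1}\vect v(0)+\mat G\vect 1_{\mathcal D_t}.
\end{equation*}
This vector is non-decreasing in $t$, and $\vect v(0)\le\bar{\vect v}(0)$. If $\vect v(t)\le\bar{\vect v}(t)$ and $i\in\mathcal R(t)$, then~\eqref{eq:y} and~\eqref{eq:G} give
\begin{align*}
v_i(t+1)&\le\big(\mat\Phi\mat W\bar{\vect v}(t+1)+(\mat I-\mat\Phi)\vect 1_{\mathcal D_{t+1}}\big)_i\\
&=\bar v_i(t+1)-v_i(0).
\end{align*}
Hence $\vect v(t)\le\bar{\vect v}(t)$ for all $t$. If $i\in\mathcal D$ first chooses defection at time $t_i$, then~\eqref{eq:x} implies
\begin{equation}\label{eq:first}
q_i\le(\mat H\vect v(0))_i+K(i,\mathcal D_{t_i}).
\end{equation}
Multiply by $\mu_i$ and sum over $\mathcal D$. We have $i\notin\mathcal D_{t_i}$, and each unordered pair of players occurs at most once in the last term. By~\eqref{eq:rev},
\begin{equation*}
\sum_{i\in\mathcal D}\mu_iq_i\le\sum_{j\in\mathcal V}d_jv_j(0)+\frac12\sum_{i\in\mathcal D}\mu_i(1-\kappa_i).
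\end{equation*}
Substituting $2q_i=1-c_i/\bar c_i$ gives~\eqref{eq:contain}.
\end{proof}

\subsection{The Threshold on Lattices}

\begin{theorem}\label{th:lattice}
Under Assumption~\ref{a:hom}, consider the lattice networks $\Gamma_L$, and let $\kappa$ be the echo of the infinite network. Let the initial actions be arbitrary and the initial opinions be i.i.d.\ with a fixed law $\nu$ whose support contains $0$.
\begin{enumerate}
\item[(i)] Suppose $c\ge\kappa\bar c$, and let $\varepsilon>0$. With probability tending to one as $L\to\infty$, for every revision sequence satisfying Assumption~\ref{a:rev}, we have $\vect x(t)=\vect 0$ for all $t\ge n^\varepsilon T$, and $\vect y(t)\to\vect 0$.
\item[(ii)] Suppose $c<\kappa\bar c$ and the support of $\nu$ also contains $1$. There is $\delta>0$ such that, with probability tending to one, for every revision sequence, at least $\delta n$ players cooperate at all their revisions and at least $\delta n$ players defect at all their revisions. For large $L$, there is also an equilibrium with at least $\delta n$ players of each kind.
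\end{enumerate}
\end{theorem}

The threshold does not depend on $\nu$. Part~(i) applies when an arbitrarily small fixed fraction of the players start with opinion $0$ and all others start with opinion $1$. Taking $\nu$ uniform gives the limiting volumes of the regions of attraction. The volume of opinion vectors attracted to the all-defection consensus tends to $1$ if $c\ge\kappa\bar c$, and to $0$ otherwise. The volume attracted to the all-cooperation consensus tends to $0$ for every $c>0$.

\begin{remark}
For $\beta=\lambda$ and equal nearest-neighbour weights, \eqref{eq:K} gives $\kappa\approx0.155$ on the ring and $\kappa\approx0.073$ on the square grid. On a large grid, cooperation thus collapses for about $93\%$ of the costs at which it is an equilibrium. The two thresholds also respond differently to social influence. The equilibrium threshold $\bar c/\lambda=\phi/2$ increases with $\beta/\lambda$. The survival threshold $\kappa\bar c/\lambda=\kappa\phi/2$ vanishes both as $\phi\to0$ and as $\phi\to1$, the latter because return probabilities on an infinite group tend to zero. It is largest at an intermediate level of social influence.
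\end{remark}

The proof has two ingredients. The first produces finite groups that hold their action whatever the others do, in the spirit of the cohesive sets of~\cite{morris}.

\begin{lemma}\label{l:protect}
Consider the infinite lattice network with identical players, and let $\tau<(1+\kappa)/2$. There are $\epsilon_0\in(0,1)$, a finite set $Q\ni e$, and a finitely supported $\vect\ell:\Gamma\to[0,1-\epsilon_0]$ such that
\begin{equation}\label{eq:protect}
\mat W\vect\ell>\tau\ \text{ on }Q,\qquad \vect\ell\le\phi\mat W\vect\ell+(1-\phi)\vect 1_Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega_R$ be the set of products of at most $R$ elements of the support of $w$. By (F1) and (F2), $|\Omega_R|$ grows at most polynomially, so $\liminf_R|\Omega_{R+l}|/|\Omega_R|=1$ for each $l$. Also $K(i,\Omega_{R+l})\ge1-\phi^l$ for $i\in\Omega_R$. Since $2\tau-\kappa<1$, some finite set $\Omega$ therefore satisfies
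\begin{equation*}
\sum\nolimits_{i\in\Omega}K(i,\Omega)>(2\tau-\kappa)|\Omega| .
\end{equation*}
Delete players from $\Omega$ one at a time, each time choosing an $i$ in the current set $S$ with $K(i,S)\le\tau$. If all players were deleted, summing and using the symmetry of $\mat K$ would give $\frac12\big(\sum_{i\in\Omega}K(i,\Omega)+\kappa|\Omega|\big)\le\tau|\Omega|$, a contradiction. So a non-empty set $Q$ remains with $K(i,Q)>\tau$ for all $i\in Q$. After a left translation, $e\in Q$.

Choose $\epsilon_0\in(0,1-\phi)$ with $K(i,Q)>\tau+\epsilon_0$ on $Q$, and let $\vect\ell$ be the positive part of $\mat G\vect 1_Q-\epsilon_0\vect 1$. Its support is finite because $\mat G\vect 1_Q$ is summable. We have $\mat W\vect\ell\ge\mat K\vect 1_Q-\epsilon_0\vect 1$, which gives the first inequality. By~\eqref{eq:G}, the right side of the second is at least $\mat G\vect 1_Q-\phi\epsilon_0\vect 1$. It is also non-negative, so it is at least $\vect\ell$.
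\end{proof}

We may always take $\tau=q$. Then, by~\eqref{eq:protect}, the inequality $\vect v\ge\vect\ell$ makes every revising player in $Q$ defect, and it is preserved by all revisions. If $c<\kappa\bar c$, we may also take $\tau=1-q$. For the resulting $Q$ and $\vect\ell$, the inequality $\vect y\ge\vect\ell$ makes every revising player in $Q$ cooperate, and it too is preserved. Both statements apply to all left translates.

The second ingredient is a growth process with unbounded random range. Let $(\xi_i)_{i\in\Gamma}$ be i.i.d.\ Bernoulli variables with mean $p>0$. Fix a finite set $P\subset\Gamma$, an element $g\ne e$, and $C_1\ge1$. Define the seeds and ranges by
\begin{align*}
A_0&=\{i:\xi_j=1\text{ for all }j\in iP\},\\
J(i)&=\min\{j\ge1:ig^{j}\in A_0\text{ and }ig^{-j}\in A_0\},\\
\rho(i)&=(2J(i))^{C_1},
\end{align*}
with $\min\emptyset=\infty$. Obtain $A_{l+1}$ from $A_l$ by adding every $i$ such that
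\begin{equation}\label{eq:rule}
\{ih,ih^{-1}\}\cap A_l\ne\emptyset\quad\text{whenever }0<|h|\le\rho(i).
\end{equation}
Let $\psi(i)=\min\{l:i\in A_l\}$. For $t\ge2$, let $\mathcal L(i,t)$ be the event that $\psi(i)\le t$ and that $\rho\le t$ throughout $i\Gamma(t^{C_0})$.

\begin{proposition}\label{p:growth}
There is a constant $C$ such that $\mathcal L(i,t)$ is determined by the variables $\xi_j$ with $j\in i\Gamma(t^{C})$. For every $a>0$, it fails with probability $O(t^{-a})$.
\end{proposition}

The proof is in the Appendix. On $\mathbb Z^d$ with $c>\kappa\bar c$, one could truncate $\mat K$ and use finite-range bootstrap percolation~\cite{schonmann,bbms} instead. At $c=\kappa\bar c$ there is no margin to pay for a truncation. The random range $\rho(i)$ lets a pair of nearby seeds pay for it.

\begin{proof}[Proof of Theorem~\ref{th:lattice}]
We lift all trajectories to $\Gamma$. Apply Lemma~\ref{l:protect} with $\tau=q$, and let $P$ be the support of $\vect\ell$. Set $\xi_i=1$ if $y_i(0)\le\epsilon_0$ and $\xi_i=0$ otherwise, so that $p=\nu([0,\epsilon_0])>0$. If $i\in A_0$, then $\vect v(0)$ dominates the translate of $\vect\ell$ by $i$, so player $i$ defects at every revision.

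\emph{Part (ii).} For each player of $\Gamma_L$, the event $i\in A_0$ has probability at least $p^{|P|}$. It is independent of the corresponding event for each other player, with at most $|P|^2$ exceptions. By Chebyshev's inequality, at least $p^{|P|}n/2$ of these events occur with probability tending to one. The same argument with $\tau=1-q$ and opinions close to $1$ yields a positive fraction of permanent cooperators.

Fix an initial state with both properties. The opinion vectors on $\Gamma_L$ that satisfy the same translated inequalities $\vect v\ge\vect\ell$ and $\vect y\ge\vect\ell$, for the respective profiles $\vect\ell$, form a non-empty closed box. The synchronous update is monotone and maps this box into itself. Tarski's theorem~\cite{tarski} provides a fixed point in the box, which gives the required equilibrium.

\emph{Part (i).} Take $g\ne e$ with $w(g)>0$. Choose an integer $C_2\ge1$ with $(1-\phi)\phi^{j-1}w(g)^j\ge\phi^{C_2j}$ for all $j\ge1$. By (F1), we can choose $C_1$ so that, for all $j\ge1$, every product of at most $C_2j$ elements of the support of $w$ lies in $\Gamma((2j)^{C_1})$. Then $|g^j|\le(2j)^{C_1}$, and~\eqref{eq:K} gives
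\begin{equation}\label{eq:tail}
K(g^j)\ge\phi^{C_2j}\ge\sum\nolimits_{|h|>(2j)^{C_1}}K(h).
\end{equation}

Let $s=n^{\varepsilon'}$ with $0<\varepsilon'\le\varepsilon/3$. By (F2) and $n\le L^{m^2}$, we can fix $\varepsilon'$ so small that, for large $L$, reduction modulo $L$ is injective on every set $i\Gamma(s^C)$. The lifted variables $\xi_j$ are then i.i.d.\ on each such set. Proposition~\ref{p:growth}, a union bound over $n$ representatives, and periodicity show that, with probability tending to one, $\psi\le s$ and $J\le\rho\le s$ everywhere. Assume from now on that this holds.

Let $i\in A_{l+1}\setminus A_l$ and $J=J(i)$. By~\eqref{eq:rule}, $A_l$ contains one of $ih^{\pm1}$ whenever $0<|h|\le\rho(i)$. It contains both for the two distinct elements $h=g^{\pm J}$. Using~\eqref{eq:tail} and $2q\le1-\kappa$, we obtain
\begin{align}
2K(i,A_l)&=\sum\nolimits_hK(h)\big(\vect 1_{A_l}(ih)+\vect 1_{A_l}(ih^{-1})\big)\notag\\
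&\ge(1-\kappa-\phi^{C_2J})+2\phi^{C_2J}\notag\\
&\ge2q+\phi^{C_2s}.\label{eq:margin}
\end{align}

Suppose that all players in $A_l$ defect at every revision from time $t_l$ onwards, as is the case for $l=0$ with $t_0=0$. We claim that, for all $j\ge0$,
\begin{equation}\label{eq:relax}
\vect v(t)\ge\mat G\vect 1_{A_l}-\phi^j\vect 1\qquad\text{for }t\ge t_l+jT.
\end{equation}
This is clear for $j=0$. If $t\ge t_l+(j+1)T$, each player's latest revision took place at time $t_l+jT$ or later, so the inductive step follows from~\eqref{eq:y} and~\eqref{eq:G}.

Choose an integer $j_*=O(s)$ with $\phi^{j_*}\le\phi^{C_2s}/2$. By~\eqref{eq:margin} and~\eqref{eq:relax}, all players in $A_{l+1}$ defect at every revision from time $t_{l+1}=t_l+j_*T$ onwards. Since $A_{\lfloor s\rfloor}=\Gamma$, we have $\vect x(t)=\vect 0$ for $t\ge(sj_*+1)T$, and $sj_*+1\le n^\varepsilon$ for large $L$. Finally, \eqref{eq:relax} with $A_l=\Gamma$ gives $\vect y(t)\to\vect 0$.
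\end{proof}

\begin{remark}\label{r:complete}
The rule is not necessary on every network. On the equally weighted complete graph with identical players, $\kappa_i\le1/(n-1)$ and $H_{ij}\le1/((1-\phi)(n-1))$. By~\eqref{eq:first}, nobody chooses defection if $\sum_jv_j(0)<q(1-\phi)(n-1)$. A small density of defectors is then harmless for every $c<\bar c$.
\end{remark}

\subsection{Networks of Bounded Degree}

Suppose we know only that no player has more than $k\ge2$ neighbours. Define
\begin{equation*}
f_k=\frac{k-\sqrt{k^2-4(k-1)\phi^2}}{2(k-1)\phi},\qquad \kappa_k^*=\frac{(1-\phi)f_k}{1-\phi f_k},
\end{equation*}
and
\begin{equation*}
b=\phi(1-\phi)\bar c=\frac{\beta^2\lambda^2}{2(\beta+\lambda)^3}.
\end{equation*}

\begin{theorem}\label{th:degree}
Under Assumption~\ref{a:hom}, the following hold.
\begin{enumerate}
\item[(i)] If $c<\kappa_k^*\bar c$, then on every equally weighted graph with degrees at most $k$, for every initial state and revision sequence,
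\begin{equation*}
|\mathcal D|\le\frac{2k}{(1-\phi)(\kappa_k^*-c/\bar c)}\sum_{i\in\mathcal V}\big(1-y_i(0)\big).
\end{equation*}
\item[(ii)] If $k$ is even and $c>\kappa_k^*\bar c$, there is a sequence of connected, equally weighted $k$-regular graphs on which the collapse described in Theorem~\ref{th:lattice}(i) occurs for every law $\nu$ whose support contains $0$.
\item[(iii)] We have $k-2<b/(\kappa_k^*\bar c)<k$. In particular, (i) applies if $b/c\ge k$, and (ii) applies if $k$ is even and $b/c\le k-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $f_k$ is the smaller root of $\chi(f)=(k-1)\phi f^2-kf+\phi$. The other root exceeds $1$, because $\chi(1)<0$.

(i) Let $F_{ji}=\mathbb E_j[\phi^{\tau_i}]$, where $\tau_i$ is the time at which the random walk with transition matrix $\mat W$, started at $j$, first visits $i$. The strong Markov property gives $F_{li}\ge F_{lj}F_{ji}$. Let $f\le1$ be the minimum of $F_{ji}$ over ordered pairs of neighbours. For a minimising pair,
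\begin{equation*}
f=\frac{\phi}{d_j}\Big(1+\sum_{l\sim j,\ l\ne i}F_{li}\Big)\ge\phi\Big(f^2+\frac{1-f^2}{d_j}\Big).
\end{equation*}
Since $d_j\le k$, this gives $\chi(f)\le0$, so $f\ge f_k$. The generating function of the first return time to $i$ is therefore $U_i=\phi\sum_jw_{ij}F_{ji}\ge\phi f_k$. By~\eqref{eq:K} and the renewal identity,
\begin{equation*}
\kappa_i=\frac{1-\phi}{\phi}\,\frac{U_i}{1-U_i}\ge\kappa_k^* .
\end{equation*}
Now apply Theorem~\ref{th:contain} with $1\le d_i\le k$.

(ii) On the infinite $k$-regular tree, the inequalities above are equalities, so its echo is $\kappa_k^*$. We approximate the tree by lattice networks, using a construction of Magnus~\cite{magnus}. Fix an integer $s\ge2$ with $\kappa_k^*+\phi^s<c/\bar c$. Consider integer polynomials in non-commuting variables $X_1,\dots,X_{k/2}$, with all monomials of degree above $s$ set to zero. Let $g_a$ be left multiplication by $1+X_a$. In the basis of monomials ordered by decreasing degree, $g_a$ is an upper triangular integer matrix with unit diagonal. Let $\Gamma$ be generated by the $g_a$, and let $w$ be uniform on the elements $g_a^{\pm1}$.

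Consider a word $g_{a_1}^{e_1}\cdots g_{a_j}^{e_j}$ with $1\le j\le s$, non-zero exponents and distinct consecutive indices. Applied to the polynomial $1$, it gives the monomial $X_{a_1}\cdots X_{a_j}$ the coefficient $e_1\cdots e_j\ne0$. Thus no non-empty reduced word of length at most $s$ equals $e$. Return probabilities on $\Gamma$ and on the tree consequently agree up to time $s$, and~\eqref{eq:K} gives $\kappa\le\kappa_k^*+\phi^s<c/\bar c$. For large $L$, the network $\Gamma_L$ is a connected, equally weighted $k$-regular graph. Theorem~\ref{th:lattice}(i) applies.

(iii) We have $\chi(\phi/k)>0>\chi(\phi/(k-1))$, so $\phi/k<f_k<\phi/(k-1)$. Hence $b/(\kappa_k^*\bar c)=\phi/f_k-\phi^2$ lies strictly between $k-1-\phi^2$ and $k-\phi^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Opinion exchange returns part of each player's action to that player. For players without prejudice on an undirected network, defection is contained when every player's echo exceeds their relative cost $c_i/\bar c_i$. For identical players on large lattices, with i.i.d.\ initial opinions whose support contains both extremes, the same rule separates coexistence from collapse, and the critical case collapses. For even $k$, the echo of the $k$-regular tree gives the worst case over equally weighted graphs of maximum degree $k$.

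Several questions remain. Theorem~\ref{th:lattice} is asymptotic, and the population needed to observe the collapse may be very large when defectors are rare. Part~(ii) of that theorem does not assert that the remaining players settle. Theorem~\ref{th:degree} leaves open the case $c=\kappa_k^*\bar c$, and for odd $k$ it only places the worst-case cost between $\kappa_k^*\bar c$ and $\kappa_{k-1}^*\bar c$. Finally, Remark~\ref{r:complete} suggests that an exact criterion for general networks will involve expansion as well as the echo.

\section*{Appendix}

\textit{Proof of Proposition~\ref{p:growth}:} As in~\cite{schonmann}, we use induction on dimension. Lower-dimensional growth makes a large occupied region expand, and independent trials produce one such region. The expansion step combines a touching argument of Bony~\cite{bony} with a choice of signs that resembles the game in~\cite{kohn}.

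\subsubsection*{The induction}
For a Lie subalgebra $\mathfrak h\subseteq\mathfrak g$, let $\Gamma_{\mathfrak h}$ be the subgroup $\{h\in\Gamma:\log h\in\mathfrak h\}$. Define $\psi_{\mathfrak h}$ and $\mathcal L_{\mathfrak h}(i,t)$ as before, with the same seeds and ranges, but requiring~\eqref{eq:rule} only for $h\in\Gamma_{\mathfrak h}$. Below, constants $C$ may change from line to line and never depend on $\mathfrak h$. A quantity is \emph{negligible} in $t$ if it is $O(t^{-a})$ for every $a$, uniformly in $\mathfrak h$.

Increasing $\xi$ enlarges $A_0$ and decreases $\rho$, and hence decreases $\psi_{\mathfrak h}$. So $\mathcal L_{\mathfrak h}(i,t)$ is an increasing event. The variables on the sets $jg^aP$ with $|a|\le t$ determine whether $j\in A_0$, whether $\rho(j)\le t$, and in that case the value of $\rho(j)$. If $\rho\le t$ on $i\Gamma(t^{C_0})$, then by (F1) the seeds and ranges in that set determine whether $\psi_{\mathfrak h}(i)\le t$. Thus $\mathcal L_{\mathfrak h}(i,t)$ is determined by $\xi$ on $i\Gamma(t^C)$.

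Since $g$ has infinite order, the sets $g^jP\cup g^{-j}P$ are disjoint as $j$ runs through the positive multiples of a suitable integer. Hence $J(e)$ has an exponential tail, and $\mathbb P(\rho(e)>t)$ is negligible. By (F2) and translation invariance, $\mathcal L_{\mathfrak h}(i,t)$ fails with negligible probability as soon as
\begin{equation}\label{eq:goal}
\mathbb P(\psi_{\mathfrak h}(e)>t)\ \text{ is negligible in }t .
\end{equation}
We prove~\eqref{eq:goal} by induction on $\dim\mathfrak h$. The case $\mathfrak h=\mathfrak g$ gives the proposition. If $\mathfrak h=0$, then $\psi_{\mathfrak h}\le1$. Now fix $\mathfrak h\ne0$, and assume~\eqref{eq:goal} in all smaller dimensions.

\subsubsection*{A common geometry}
To make the constants uniform, we view every $\mathfrak h$ as a quotient of one algebra. Let $\mathfrak f=\mathfrak f_1\oplus\dots\oplus\mathfrak f_m$ be the free nilpotent Lie algebra of step $m$ over the vector space $\mathfrak f_1=\mathfrak g$. Extend the inner product to $\mathfrak f$ so that the layers are orthogonal. The Baker--Campbell--Hausdorff product $*$ makes $\mathfrak f$ a group. The dilation $\Delta_R$, which multiplies $\mathfrak f_j$ by $R^j$, is an automorphism. Let $\mathsf B_R$ be the image under $\Delta_R$ of the closed unit ball. The vector field
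\begin{equation*}
V_Y(z)=\tfrac{d}{dt}\big(z*tY\big)\big|_{t=0}
\end{equation*}
is linear in $Y\in\mathfrak f$ and polynomial in $z$. We use the following standard form of Chow's theorem~\cite[Lemma~1.40]{folland}: every point of a fixed bounded subset of $\mathfrak f$ is a product of a bounded number of elements of $\mathfrak f_1$ of bounded norm.

Let $\pi:\mathfrak f\to\mathfrak h$ be the Lie algebra homomorphism extending the orthogonal projection of $\mathfrak f_1$ onto $\mathfrak h$. Its norm is at most $C$, and $\Pi=\exp\circ\,\pi$ is a group homomorphism. Put $B_R=\Gamma\cap\Pi(\mathsf B_R)$. For $R\ge1$,
\begin{equation}\label{eq:balls}
\Gamma_{\mathfrak h}\cap\Gamma(R)\subseteq B_R\subseteq\Gamma_{\mathfrak h}\cap\Gamma(CR^m).
\end{equation}

\begin{lemma}\label{l:touch}
There are $\gamma,C_3>0$, depending only on $m$, with the following property. If a closed set $Z\subset\mathfrak f$ meets $\mathsf B_2$ but not $\mathsf B_1$, then there are a point $\omega$ and a point $z\in Z$ nearest to $\omega$, with $|\omega|,|z|\le C_3$, such that the linear form $Y\mapsto2\langle z-\omega,V_Y(z)\rangle$ on $\mathfrak f_1$ has norm at least $\gamma$.
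\end{lemma}

\begin{proof}
By Chow's theorem, there is a piecewise smooth path $\omega(\tau)$, $\tau\in[0,1]$, from a point of $Z\cap\mathsf B_2$ to $0$, with $\dot\omega=V_{Y(\tau)}(\omega)$, $Y(\tau)\in\mathfrak f_1$ and $|Y(\tau)|\le C$. The path stays in a fixed ball, and so do the points of $Z$ nearest to it.

The function $f(\tau)=\operatorname{dist}(\omega(\tau),Z)^2$ is Lipschitz, with $f(0)=0$ and $f(1)\ge1$. If $z$ is nearest to $\omega(\tau)$, then $f\le|\omega(\cdot)-z|^2$, with equality at $\tau$. So for almost every $\tau$,
\begin{equation*}
f'=2\langle\omega-z,V_Y(\omega)\rangle\le2\langle\omega-z,V_Y(z)\rangle+Cf .
\end{equation*}
If the form always had norm below $\gamma$, then $f'\le C\gamma+Cf$, and Gronwall's inequality would give $f(1)\le\gamma\exp(C)$. This is false for small $\gamma$.
\end{proof}

\subsubsection*{Expansion}
Fix $C_*\ge2$ so that $\mathsf B_{C_*}$ contains every product $z*Y_1*\dots*Y_l$ with $|z|\le C_3$, $Y_a\in\mathfrak f_1$ and $\sum_a|Y_a|\le1$. Let $N=\dim\mathfrak g$ and $\sigma=mN$. For large $R$, define $s$ by
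\begin{equation*}
s^{(\sigma+3)(N+1)}=R^{1/4}.
\end{equation*}
In particular, $s^m\le R^{1/4}$ and $s^4\le R^{1/4}$.

Let $E_R$ be the event that $\mathcal L_{\mathfrak h'}(i,s)$ holds for all $i\in B_{C_*R}$ and all proper subalgebras $\mathfrak h'$ of $\mathfrak h$ that are generated by logarithms of elements of $\Gamma(s)$, including $\mathfrak h'=0$. Each such subalgebra is generated by at most $N$ of these logarithms, so there are polynomially many pairs $(i,\mathfrak h')$. The event $E_R$ is increasing and is determined by $\xi$ on $\Gamma(R^C)$. By the induction hypothesis, its failure probability is negligible in $R$.

\begin{lemma}\label{l:double}
Let $R$ exceed a suitable constant, suppose that $E_R$ holds, and let $t\ge0$ be an integer. If $\psi_{\mathfrak h}\le t$ on $B_R$, then $\psi_{\mathfrak h}\le t+|B_{C_*R}|$ on $B_{2R}$.
\end{lemma}

\begin{proof}
Choose an integer $t'\in[t,t+|B_{C_*R}|]$ such that $\psi_{\mathfrak h}$ does not take the value $t'+1$ on $B_{C_*R}$. Let $S=\{i\in\Gamma_{\mathfrak h}:\psi_{\mathfrak h}(i)>t'\}$. This set misses $A_0$ and $B_R$. No $i\in S\cap B_{C_*R}$ is added at step $t'+1$, so for each such $i$ there is an $h\in\Gamma_{\mathfrak h}$ with
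\begin{equation}\label{eq:brace}
0<|h|\le\rho(i)\le s,\qquad ih\in S,\qquad ih^{-1}\in S.
\end{equation}
Suppose, for a contradiction, that $S$ meets $B_{2R}$.

\emph{Step 1: an extreme point of $S$.} Apply Lemma~\ref{l:touch} to the closed set $Z=\Delta_R^{-1}\Pi^{-1}(S)$. The point $\zeta=\Delta_Rz$ then minimises
\begin{equation*}
F(\zeta')=R\,|\Delta_R^{-1}\zeta'-\omega|^2
\end{equation*}
over $\Pi^{-1}(S)$. Let $U(Y)=\frac d{d\tau}F(\zeta*\tau Y)|_{\tau=0}$. This linear form satisfies
\begin{equation}\label{eq:U}
U(Y)=2R^{1-j}\langle z-\omega,V_Y(z)\rangle\qquad\text{for }Y\in\mathfrak f_j .
\end{equation}
If $\pi(Y)=0$, then $\zeta*\tau Y\in\Pi^{-1}(S)$ for all $\tau$, so $U(Y)=0$. Hence $U=u\circ\pi$ for a linear form $u$ on $\mathfrak h$, whose norm is at least $\gamma$.

An iterated bracket of $j\ge2$ elements of $\mathfrak h$ is the image under $\pi$ of the same bracket formed in $\mathfrak f$, which lies in $\mathfrak f_j$. If the elements have norm at most $s$, then~\eqref{eq:U} bounds the modulus of $u$ on their bracket by
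\begin{equation}\label{eq:bracket}
Cs^m/R\le R^{-1/2}.
\end{equation}

Next, let $Y_1,\dots,Y_l\in\mathfrak h$, viewed as elements of $\mathfrak f_1$, have total norm $\Lambda\le R$. Then
\begin{equation}\label{eq:taylor}
F(\zeta*Y_1*\dots*Y_l)\le F(\zeta)+\sum_au(Y_a)+\frac{C\Lambda^2}{R}.
\end{equation}
Indeed, after applying $\Delta_R^{-1}$, the product is reached from $z$ by following fields $V_Y$, with $Y\in\mathfrak f_1$ of unit norm, for a time $\Lambda/R$. Along the way, the derivative of $|\cdot-\omega|^2$ along each such field is within $C\Lambda/R$ of its value at $z$. Integrating and multiplying by $R$ gives~\eqref{eq:taylor}.

\emph{Step 2: flat and steep directions.} Let $\mathcal Y$ be the set of logarithms of elements of $\Gamma_{\mathfrak h}\cap\Gamma(s)$. For $\eta\ge R^{-1/2}$, let $\mathfrak h(\eta)$ be the subalgebra generated by $\{Y\in\mathcal Y:|u(Y)|\le\eta\}$. It has a basis consisting of generators and their iterated brackets. These vectors have norm at most $(2s)^m$, and $|u|\le\eta$ on each of them by~\eqref{eq:bracket}. By (F3), their Gram determinant is at least $1/C$. By Cramer's rule, a unit vector of $\mathfrak h(\eta)$ has coordinates of modulus at most $C(2s)^{m(N-1)}$ in this basis. So, for large $R$,
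\begin{equation}\label{eq:cramer}
|u(Y)|\le s^{\sigma}\eta\,|Y|\qquad\text{for }Y\in\mathfrak h(\eta).
\end{equation}

Put $\eta_j=R^{-1/2}s^{(\sigma+3)j}$ for $0\le j\le N$. Since $s^\sigma\eta_N\le R^{-1/4}<\gamma$, the $N+1$ nested subalgebras $\mathfrak h(\eta_j)$ are all proper. Their dimensions lie in $\{0,\dots,N-1\}$, so $\mathfrak h(\eta_j)=\mathfrak h(\eta_{j+1})$ for some $j$. Call this subalgebra $\mathfrak h'$, and set $\eta=s^{\sigma+1}\eta_j$. For $Y\in\mathcal Y$, \eqref{eq:cramer} and the definition of $\mathfrak h(\eta_{j+1})$ give
\begin{equation}\label{eq:gap}
\begin{aligned}
|u(Y)|&\le\eta&&\text{if }Y\in\mathfrak h',\\
|u(Y)|&>s^2\eta&&\text{if }Y\notin\mathfrak h'.
\end{aligned}
\end{equation}

\emph{Step 3: a walk inside $S$.} Starting from $i_0=\Pi(\zeta)\in S$, we take $\lceil3s\rceil$ steps $i_l=i_{l-1}\exp Y_l$ with $Y_l\in\mathcal Y$. Their total norm is at most $4s^2\le R$. By the choice of $C_*$, the walk stays in $B_{C_*R}$, where $E_R$ guarantees $0\le\psi_{\mathfrak h'}\le s$.

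Given $i_{l-1}\in S$, take $h$ from~\eqref{eq:brace} and let $Y_l=\pm\log h$. Either sign gives $i_l\in S$. If $\log h\in\mathfrak h'$, choose the sign so that $\psi_{\mathfrak h'}$ decreases by at least $1$. This is possible by the definition of $\psi_{\mathfrak h'}$, because $i_{l-1}\notin A_0$ and $|h|\le\rho(i_{l-1})$. If $\log h\notin\mathfrak h'$, choose the sign so that $u(Y_l)<-s^2\eta$. By~\eqref{eq:gap}, the quantity
\begin{equation*}
\sum\nolimits_{a\le l}u(Y_a)+2\eta\,\psi_{\mathfrak h'}(i_l)
\end{equation*}
changes by at most $\eta-2\eta$ in the first case, and by at most $-s^2\eta+2s\eta$ in the second. Both are at most $-\eta$ when $s\ge3$. At the end of the walk,
\begin{equation*}
\sum\nolimits_au(Y_a)\le-3s\eta+2s\eta\le-R^{-1/2}.
\end{equation*}
The error term in~\eqref{eq:taylor} is at most $Cs^4/R\le CR^{-3/4}$. For large $R$, the final product $\zeta*Y_1*Y_2*\cdots$ is thus a point of $\Pi^{-1}(S)$ at which $F$ is smaller than $F(\zeta)$. This contradicts the choice of $\zeta$.
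\end{proof}

\subsubsection*{Nucleation}
From now on, $R$ and $M$ are powers of two. Fix a power of two $R_0\ge4$, independent of $\mathfrak h$, such that Lemma~\ref{l:double} applies and $\mathbb P(E_R)\ge1-1/R$ for all $R\ge R_0$. For large $M$, let $\mathcal N_M$ be the event that $B_{R_0}\subseteq A_0$ and that $E_R$ holds for all $R_0\le R<M$. Increasing events are positively correlated under a product measure~\cite{harris}. Hence, by~\eqref{eq:balls} and (F2),
\begin{equation*}
\mathbb P(\mathcal N_M)\ge\tfrac12\,p^{|P||B_{R_0}|}\ge p_0>0,
\end{equation*}
with $p_0$ independent of $M$ and $\mathfrak h$. The event $\mathcal N_M$ is determined by $\xi$ on $\Gamma(M^{C_4})$ for a constant $C_4\ge1$.

If $\Gamma_{\mathfrak h}\cap\Gamma(M)=\{e\}$, then $\psi_{\mathfrak h}(e)\le1$ unless $\rho(e)>M$, which has negligible probability. Otherwise, take $h\ne e$ in this set, fix an integer $a>C_0C_4$, and let $i_l=h^{lM^a}$ for $l=1,\dots,M$. For $l\ne l'$, (F3) gives $|i_{l'}^{-1}i_l|\ge M^a/C$. By (F1), the sets $i_l\Gamma(M^{C_4})$ are therefore disjoint for large $M$. The translates of $\mathcal N_M$ by the $i_l$ are independent, and at least one occurs except with probability at most $(1-p_0)^M$. In addition, the translates of $E_R$ by all the $i_l$ occur for all $R\ge M$, except with probability negligible in $M$.

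Outside these exceptional events, there is an $l$ for which Lemma~\ref{l:double} can be applied around $i_l$ successively at the scales $R_0,2R_0,4R_0,\dots$, starting from $t=0$. Since $i_l^{-1}\in\Gamma_{\mathfrak h}$ and $|i_l^{-1}|\le M^{a+2}$, \eqref{eq:balls} shows that $e\in i_lB_{M^{a+2}}$. Consequently,
\begin{equation*}
\psi_{\mathfrak h}(e)\le\sum\nolimits_{R_0\le R\le M^{a+2}}|B_{C_*R}|\le M^{C}.
\end{equation*}
Thus $\mathbb P(\psi_{\mathfrak h}(e)>M^C)$ is negligible in $M$. This proves~\eqref{eq:goal} and completes the induction. \hfill$\square$

\end{document}
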